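# A UNIVERSALITY THEOREM FOR CONVEX VECTOR FUNCTIONS OF SIX OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. We study the values that a $C$-convex function can take on a finite set $X\subset\mathbb R^n$. If $C$ is simplicial, these values form a polyhedral cone. For every other $C$, every $n\ge 6$ and every $k$, we construct one finite set $X$ whose cone of values has each nonempty compact convex subset of $\mathbb R^k$ as an affine section. Hence, for $n\ge6$, only simplicial cones admit an interpolation criterion that is semialgebraic, works by scalarization, or tests a bounded number of points at a time. For non-simplicial rational polyhedral, Lorentz and semidefinite cones, and $n\ge6$, every effectively closed compact convex set is a rational section, and interpolation is undecidable on a fixed finite set.

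*2020 Mathematics Subject Classification.* 26B25, 52A41, 90C29, 03D35.
*Key words and phrases.* Convex vector function, interpolation, simplicial cone, finiteness principle, universality.

## 1. Introduction

Much of the theory of convex vector functions is independent of the shape of the order cone. Tinh and Kim [11] characterize convexity by monotone directional derivatives and by $C$-definite second derivatives, for any closed convex cone $C$. Their starting point is that $f$ is convex exactly when all its scalarizations are. It is natural to ask for the corresponding characterization of order zero: which values can a convex vector function take at finitely many given points? The answer determines what can be inferred about a convex vector objective from finitely many evaluations.

For scalar functions of $n$ variables, the answer consists of Jensen's inequalities on at most $n+2$ points. The same holds, coordinate by coordinate, for simplicial cones. Exact conditions of this kind underlie the analysis of first order methods in [10], and a finiteness principle for smooth nonnegative interpolation is proved in [4]. For three-monotone functions no bounded number of points suffices, but a semidefinite description still exists [2].

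We show that the simplicial cones are the only ones with such a theory in six or more variables. For any other closed, convex, pointed cone with nonempty interior, all nonempty compact convex sets of a given dimension are sections of the cone of values on a single finite set (Theorem 5.3). For non-simplicial rational polyhedral, Lorentz and semidefinite cones, all effectively closed compact convex sets arise from rational data (Theorem 5.1). No other nonempty compact sets do, provided that one node lies in the relative interior of the convex hull of the nodes (Proposition 5.4). These results cover $2\times2$ matrices with the Löwner order and the cone over a square.

A dichotomy between simplicial cones and all others is known for tensor products [1], but we do not use it. The closest earlier work to our Section 3 is [12, Section 6]. There, Post's correspondence problem is coded by plane convex sets in order to prove that recognizing volume polynomials is undecidable. In our setting only linear conditions are available, and they must then be expressed through one arbitrary fixed cone.

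Section 2 collects preliminaries. Section 3 describes convex sets by linear conditions on sublinear functions. Section 4 shows how finitely many values of a convex vector function impose equations on its directional derivatives. The main theorems are proved in Section 5, and the last section gives applications.

## 2. Preliminaries

Throughout, $C\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior, and $\preceq$ is its order. The cone is *simplicial* if it is generated by a basis. An *extreme vector* is a generator of an extreme ray of $C$. We identify linear functionals with vectors and put $C'=\{\xi:\xi(c)\ge0\ \forall c\in C\}$.

For vector functions, "convex" means convex with respect to $C$. Thus $f$ is convex if and only if $\xi f$ is convex for all $\xi\in C'$ ([11], Lemma 2.7). Since $C'$ spans the dual space, a convex $f$ is locally Lipschitz on the interior of its domain. At an interior point $p$, the directional derivative $f'(p;\cdot)$ exists and is convex and positively homogeneous. A $C^2$ function on an open convex set is convex if and only if $D^2f(p)(v,v)\in C$ for all $p,v$ ([11], Theorem 4.9).

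**Definition 2.1.** For a finite set $X\subset\mathbb R^n$, the *cone of values* is
$$T_C(X)=\{f|_X:\ f:\operatorname{co}X\to\mathbb R^m\text{ is convex}\}\subset(\mathbb R^m)^X.$$

**Lemma 2.2.** *Let $f$ be convex on $D$, let $S\subset D$ be a polytope and let $A$ be affine. Let $W=\ker\xi$ with $\xi\in C'$, or $W=\mathbb Rd$ with $d$ an extreme vector. If $f-A\in W$ at the vertices of $S$ and at one point of $\operatorname{ri}S$, then $f-A\in W$ on $S$. In the first case, $\xi f'(p;\cdot)$ is the same for all $p\in\operatorname{ri}S\cap\operatorname{int}D$.*

*Proof.* The image of $C$ in $\mathbb R^m/W$ is a pointed convex cone, and the image $\bar f$ of $f-A$ is convex for it. Hence $\bar f\preceq0$ on $S$. For $p\in S$, write the given point of $\operatorname{ri}S$ as $\lambda p+(1-\lambda)p'$ with $p'\in S$ and $0<\lambda<1$. This gives $0\preceq\lambda\bar f(p)$, so $\bar f(p)=0$.

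In the first case $\xi f$ is affine on $S$. An affine minorant touching it at a point of $\operatorname{ri}S$ touches it on all of $S$. Thus its subdifferential is constant on $\operatorname{ri}S$. □

**Lemma 2.3.** *Let $F$ be convex on an open convex set $U\subset\mathbb R^n$, and let $B\subset U$ be compact and convex. Then $F|_B$ has a convex extension to $\mathbb R^n$.*

*Proof.* Take $\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\chi=1$ near $B$. Since $F$ is locally Lipschitz, there is $M$ such that
$$\partial_v^2(\chi\,\xi F)\ge-M\,1_{\operatorname{supp}\nabla\chi}$$
as distributions, for all unit vectors $v$ and unit $\xi\in C'$. The convex $C^2$ function
$$\rho(x)=\int_{|u|=1}\Big(\langle u,x\rangle-\max_{b\in B}\langle u,b\rangle\Big)_+^3\,du$$
vanishes on $B$ and has positive definite Hessian outside $B$. For $c\in\operatorname{int}C$ and large $\Lambda$, the function $\chi F+\Lambda\rho\,c$ is the required extension. □

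**Lemma 2.4.** *Let $\psi(t)=1+\kappa|t|^2$ with $\kappa>0$, and let $\omega(x,t)=|x|^2\psi(t)$. Where $16\kappa|t|^2\le1$, the second derivative of $\omega$ in the direction $(\dot x,v)$ is at least $|\dot x|^2+\kappa|x|^2|v|^2$.*

*Proof.* It equals $2\psi|\dot x|^2+8\kappa\langle x,\dot x\rangle\langle t,v\rangle+2\kappa|x|^2|v|^2$. The middle term has modulus at most $2\sqrt\kappa\,|x||\dot x||v|$. □

The next lemma contains all that we use about non-simplicial cones.

**Lemma 2.5.** *If $C$ is not simplicial, there are $r\ge2$, pairwise non-proportional $\xi_0,\dots,\xi_r\in C'$ and vectors $c_0,\dots,c_r\in C$ with the following properties.*

(i) *Any $r$ of the $\xi_i$ are independent, and $\sum\alpha_i\xi_i=0$ with all $\alpha_i\ne0$ and $\alpha_0\alpha_1<0$.*

(ii) *We have $\xi_i(c_i)=0$, and $C$ contains a ball tangent to $\ker\xi_i$ at $c_i$. For some $\kappa>0$,*
$$\xi(c_i)\ge\kappa\,\big|\xi-\xi_i/|\xi_i|\big|^2\quad\text{for all unit }\xi\in C'.\tag{2.1}$$

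(iii) *Call $i\neq j$ adjacent if $\xi_i(d)>0$ and $\xi_j(d)>0$ for some extreme vector $d$. The resulting graph on $\{0,\dots,r\}$ is connected.*

*Proof.* For $y\in\operatorname{int}C$, take a nearest point $c\in\partial C$ and put $\xi_y=(y-c)/|y-c|$. A hyperplane supporting $C$ at $c$ also supports the ball with centre $y$ and radius $|y-c|$. Hence $\xi_y\in C'$, $\xi_y(c)=0$ and $\xi_y(y)=\operatorname{dist}(y,\partial C)$.

Suppose there are at most $m$ distinct $\xi_y$. By continuity, one of them vanishes at each point of $\partial C$. The connected set on which all of them are positive contains $\operatorname{int}C$ and misses $\partial C$, so it equals $\operatorname{int}C$. As $C$ is pointed, the $\xi_y$ form a basis. Then $C$ is simplicial, a contradiction.

We can therefore choose a minimal dependent family among the $\xi_y$. Its members are distinct unit vectors of the pointed cone $C'$, so $r\ge2$. Evaluating the relation at an interior point shows that both signs occur. This gives (i) after renumbering.

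If the $i$th ball has radius $\varrho$, then $c_i+\varrho\xi_i-\varrho\xi\in C$. Applying $\xi$ gives (2.1).

Finally, let $I$ be a component of the graph in (iii). Then $\sum_{i\in I}\alpha_i\xi_i$ vanishes at every extreme vector, and so it is zero. By minimality, $I=\{0,\dots,r\}$. □

By (2.1), for $i\ne j$ we have $\xi_j(c_i)>0$, and every positive combination of $c_i$ and $c_j$ lies in $\operatorname{int}C$. Fix $\bar c\in\operatorname{int}C$ with $\xi_1(\bar c)=\xi_1(c_0)$. We call these data a *frame*, and the indices $0,\dots,r$ *colours*. The frame is *rational* if $\xi_i,c_i,\bar c$ are rational and (iii) holds using only rational extreme vectors. In that case only those vectors will be used.

**Example 2.6.** The following cones, which we call *standard*, have rational frames.

1) Non-simplicial rational polyhedral cones. Take rational facet normals and rational points in the relative interiors of the facets.

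2) The Lorentz cones $\{(y,\tau):|y|\le\tau\}$ with $m\ge3$. Take the functionals $\tau\pm y_i$ and the points $(\mp e_i,1)$ for $i=1,2$, and $d=(3e_1+4e_2,5)$.

3) The cones of real positive semidefinite matrices of order at least two. For $v=e_1,e_2,e_1\pm e_2$, take the functional $A\mapsto v^TAv$ and the point $|v|^2I-vv^T$, near which the boundary is smooth. Take $d=(e_1+2e_2)(e_1+2e_2)^T$.

**Definition 2.7.** A nonempty compact convex set $K\subset\mathbb R^k$ is *effectively closed* if $K=\{z:L_i(z)\ge0,\ i=0,1,\dots\}$ for a computable sequence of affine functions $L_i$ with integer coefficients.

## 3. Sublinear systems

Let $\mathcal D_d$ be the space of differences of sublinear functions on $\mathbb R^d$. A family in $\mathcal D_d$ is *bounded* if its members are differences of sublinear functions with a common Lipschitz constant. A family of positively homogeneous functions is *$C^4$-bounded* if they are $C^4$ off the origin, with derivatives up to order four uniformly bounded on the unit sphere. Such a family is bounded, as one sees by adding a multiple of the norm.

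A *system* on $\mathbb R^d$ has finitely many unknowns in $\mathcal D_d$ and finitely many conditions. Each condition says that a given rational linear combination of the unknowns is sublinear and takes prescribed rational values at finitely many nonzero rational points, possibly none. Linear equations are a special case, since a sublinear function vanishing at all $\pm e_i$ is zero.

**Theorem 3.1.** *Let $K\subset\mathbb R^k$ be an effectively closed compact convex set, and let $u_*=(1,0,1)$. There is a system on $\mathbb R^3$, with sublinear functions $g_1,\dots,g_k$ among its unknowns, such that $K$ is the set of vectors $(g_1(u_*),\dots,g_k(u_*))$ given by its solutions. All points of $K$ are obtained from one bounded family of solutions.*

The proof requires three lemmas. The first concerns sequences $Z_\sigma(p)$, $p=1,2,\dots$, and constraints of the form
$$\sum_j\lambda_jZ_{\sigma_j}(q_jp)+\zeta(z)\ge0\quad\text{for all }p\ge1,\ p\equiv b\pmod q.\tag{3.1}$$
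Here the $\lambda_j$ are rational, $q_j,q,b$ are positive integers with $b\le q$, and $\zeta$ is a rational affine function. We use register machines and their coding by prime powers, due to Minsky [8] (see also Conway [3]).

**Lemma 3.2.** *There is a finite list of constraints (3.1) with the following properties.*

(i) *For $z\in K$ it has a real solution with $|Z_\sigma(p)|\le Mp$, where $M$ is independent of $z$.*

(ii) *Let $V$ be a real vector space ordered by a pointed convex cone, and let $\mathbf 1\in V$ be positive and nonzero. If the list, with $\zeta(z)\mathbf 1$ in place of $\zeta(z)$, has a solution in $V$, then $z\in K$.*

*Proof.* Put $(\zeta_1,\zeta_2,\dots)=(1,-1,z_1,-z_1,\dots,z_k,-z_k,0,0,\dots)$. Register machines compute all recursive functions [8]. So there is a machine which, started with $i$ in its first register and anything in the others, halts with contents $n_1,\dots,n_l$ satisfying $\sum n_j\zeta_j=L_i$.

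Let $\pi_1,\dots,\pi_l$ be distinct primes. An integer $p$ codes the contents given by the exponents of the $\pi_j$ in $p$. Take one sequence $Z_\sigma$ for each state $\sigma$, and impose the following constraints.

- If $\sigma$ increments register $j$ and passes to $\tau$, require $2Z_\sigma(p)=Z_\tau(\pi_jp)$.
- If $\sigma$ decrements register $j$ and passes to $\tau$, but passes to $\tau'$ when that register is empty, require $2Z_\sigma(\pi_jp)=Z_\tau(p)$. Require also $2Z_\sigma(p)=Z_{\tau'}(p)$ when $\pi_j\nmid p$.
- For the halting state, require $Z_\sigma(\pi_jp)=Z_\sigma(p)+\zeta_j$ for all $j\le l$, and $Z_\sigma(p)=0$ when $p$ is coprime to $\pi_1\cdots\pi_l$.
- For the initial state, require $Z_\sigma(p)\ge0$.

If the machine halts from $(\sigma,p)$ after $T$ steps with contents $(n_j)$, the equations force $Z_\sigma(p)=2^{-T}\sum n_j\zeta_j\mathbf 1$. The last constraint then gives $L_i(z)\ge0$ for all $i$, which proves (ii).

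For (i), define $Z_\sigma(p)$ by this formula, and put $Z_\sigma(p)=0$ if the run does not halt. All constraints hold. The bound follows from $\sum n_j\le\log_2p+T$. □

Let $P$ be a ray, a line or a pointed two-dimensional cone, generated by rational vectors. A combination $E$ of unknowns *vanishes firmly* on $P$ if, for a new unknown $w$, both $w$ and $E+w$ are sublinear and vanish on $P$. This is expressible in a system, because it suffices to prescribe the value zero at the generators and at their sum. Firm vanishing on a line is equivalent to invariance under translations along that line.

A *planar system with substitutions* is a system on $\mathbb R^2$ whose combinations may also contain terms $a(\alpha s+\beta y,y)$. Here $a(s,y)$ is an unknown, and $\alpha\ge1$, $\beta\ge0$ are integers.

**Lemma 3.3.** *Theorem 3.1 holds for a planar system with substitutions, with $(1,1)$ in place of $u_*$. The bounded family of solutions can be chosen so that the unknowns to which substitutions are applied are $C^4$-bounded.*

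*Proof.* Write $\hat a(s)=a(s,1)$ and $(S_pa)(s,y)=p^9a(ps,y)$, so that $S_pS_q=S_{pq}$. Take unknowns $a_\sigma$, and $v_i,g_i$ for $0\le i\le k$. Impose two groups of conditions.

(A) The functions $S_2v_i-v_i$ and $S_3v_i-v_i$ vanish firmly on $\{0\le y\le2s\}$. The functions $g_i$ and $g_i-v_i$ are sublinear, $(g_i-v_i)(1,1)=0$, and $g_0(1,1)=1$.

(B) For each constraint (3.1), write $\zeta(z)=\sum_{i=0}^k\mu_iz_i$ with $z_0=1$, and put
$$E=\sum_j\lambda_jS_{q_j}a_{\sigma_j}+\sum_i\mu_iv_i,\qquad\epsilon=\frac1{16\max_j q_j}.$$
A new unknown $\Omega$ is sublinear and vanishes at $(b,1)$ and $(b\pm\epsilon,1)$. The functions
$$E+\Omega\qquad\text{and}\qquad(2+2q^2)^4\,\Omega(s,y)-\Omega(s+qy,y)$$
are sublinear.

Consider any solution, and put $z_i=g_i(1,1)=v_i(1,1)$. On $[1/2,\infty)$ the continuous function $s^9\hat v_i(s)$ is invariant under multiplication by $2$ and by $3$. It is therefore constant, and $\hat v_i(s)=z_is^{-9}$ there.

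If $\hat\Omega$ is affine near $p$, then by (B) it is both convex and concave near $p+q$. Hence it is affine near $b,b+q,b+2q,\dots$, and $\hat E$ is convex near these points.

Let $V$ be the space of germs of functions at $s=1$, modulo affine germs, ordered by the convex germs. Let $\mathbf 1$ be the class of $s^{-9}$, and let $Z_\sigma(p)$ be the class of $\widehat{S_pa_\sigma}$. The class of $\widehat{S_pE}$ is the left side of (3.1). Thus all constraints hold in $V$, and $z\in K$ by Lemma 3.2.

Conversely, let $z\in K$ and take $Z_\sigma$ from Lemma 3.2(i). Let $\beta$ be smooth, supported in $[-1/3,1/3]$ and equal to $1$ on $[-1/4,1/4]$. Let $\chi$ be smooth, equal to $0$ for $s\le1/8$ and to $1$ for $s\ge1/4$. Put
$$\hat a_\sigma(s)=s^{-9}\sum_{p\ge1}Z_\sigma(p)\beta(s-p),\qquad\hat v_i(s)=z_is^{-9}\chi(s).$$
Extend these homogeneously to $y>0$, and by zero to $y\le0$. Their derivatives in $s$ are $O(s^{-8})$. Hence the $j$th derivative of $y\,\hat a_\sigma(1/y)$ is $O(y^{9-2j})$ as $y\downarrow0$, and likewise for $v_i$. So these families are $C^4$-bounded.

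The functions $S_2v_i-v_i$ and $S_3v_i-v_i$ are supported in $\{y/24\le s\le y/4\}$. Their firm vanishing is witnessed by $w=M\int_0^{1/2}(uy-s)_+\,du$ with $M$ large. For $g_i$, take $v_i$ plus a large multiple of $\sqrt{2(s^2+y^2)}-s-y$. This gives (A).

For (B), let $p\equiv b\pmod q$. On $[p-2\epsilon,p+2\epsilon]$, the function $\hat E$ is a nonnegative multiple of $s^{-9}$ if $p\ge1$, and is zero if $p\le0$. Moreover, $|\hat E''(s)|\le M(1+s^2)^{-4}$ everywhere.

Choose a smooth $q$-periodic $\theta\ge0$ that vanishes within distance $\epsilon$ of $b+q\mathbb Z$ and equals $1$ at distance at least $2\epsilon$. Put
$$\phi(u)=M(1+u^2)^{-4}\theta(u),\qquad\Omega(s,y)=\tfrac12\int|s-uy|\,\phi(u)\,du.$$
Then $\hat\Omega''=\phi$. Also $\partial_y^2\Omega(1,y)=|y|^{-3}\phi(1/y)$, which is $C^2$ across $y=0$. Since $\Omega$ is even, it is $C^4$ off the origin.

The Hessian of $E+\Omega$ is positive semidefinite for $y\ne0$, so $E+\Omega$ is sublinear. The last condition in (B) follows from $\phi(u+q)\le(2+2q^2)^4\phi(u)$. Subtracting a linear function from $\Omega$ gives its three prescribed zeros. All constants are independent of $z$. □

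A third variable allows us to remove the substitutions.

**Lemma 3.4.** *In rational linear coordinates on $\mathbb R^3$, let two unknowns have the form $a(x_1,x_3)$ and $b(x_2,x_3)$. One can add unknowns and conditions which force $a=b$. When $a=b$ runs through a $C^4$-bounded family, the added conditions have a bounded family of solutions.*

*Proof.* Write $(x_1,x_2,x_3)=(s+h,s-h,y)$. Add an unknown $c(s,y)$, invariant in $h$, and put
$$E=a(s+h,y)+b(s-h,y)-2c(s,y).$$
Require $E$ to vanish firmly on the four cones
$$P=\{h=0,\ |\tau|\le2\ell\},\qquad(\ell,\tau)=(\pm y,s),\ (\pm s,y).$$
Require also that $a(s+h,y)-b(s-h,y)$ vanish firmly on the three rays in $\{h=0\}$ through $(s,y)=(0,1),(1,1),(0,-1)$.

By Lemma 2.2 for scalar functions, the right derivative of $E$ in $h$ is constant on each $\operatorname{ri}P$. These sets cover the punctured plane $\{h=0\}$, which is connected. Hence, for $y=\pm1$, the derivative $\partial_s(a-b)(s,y)$ equals one constant for almost all $s$. The three zeros give $a=b$ for $y=\pm1$, and therefore everywhere.

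Conversely, let $a=b=c$ be $C^4$. Firm vanishing on a ray holds for any element of $\mathcal D_3$ that vanishes there: subtract one linear function from both of its sublinear parts.

Fix one of the cones $P$, and let $U=\{|\tau|\le3\ell,\ |h|\le\ell/2\}$. On the rectangle $U\cap\{\ell=1\}$, the function $E$ is $C^4$, with $E=E_h=0$ at $h=0$. Thus $E_{\tau\tau}=O(h^2)$, $E_{\tau h}=O(|h|)$ and $E_{hh}=O(1)$. By Lemma 2.4, for $w_0=Mh^2\psi(\tau)$ with $M$ large, both $w_0$ and $E+w_0$ are convex on the rectangle. Their homogeneous extensions are convex on $U$.

We now glue, in the spirit of Hartman [7]. Choose a sublinear $E^-$ such that $E+E^-$ is sublinear, and put
$$w_1=E^-+M'\max\{|\tau|-\tfrac52\ell,\ |h|-\tfrac14\ell\}.$$
For large $M'$, we have $w_1<0=w_0$ on $P\setminus\{0\}$ and $w_1>w_0$ on $\partial U\setminus\{0\}$. Define $w=\max(w_0,w_1)$ on $U$ and $w=w_1$ elsewhere. Then $w$ and $E+w$ are positively homogeneous and locally convex off the origin, hence sublinear. Both vanish on $P$. The constants depend only on the $C^4$ bound. □

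*Proof of Theorem 3.1.* Represent each unknown $a$ of Lemma 3.3 by an unknown $a(x_1,x_3)$ on $\mathbb R^3$, invariant in $x_2$. For each term $a(\alpha s+\beta y,y)$, add unknowns $a^*(x_2,x_3)$ and $a^{**}(x_1,x_3)$ with the indicated invariances. Use Lemma 3.4 to force $a^*=a$. Use it again, in the coordinates $(\alpha x_1+\beta x_3,x_2,x_3)$, to force $a^{**}(x_1,x_3)=a^*(\alpha x_1+\beta x_3,x_3)$. Then replace the term by $a^{**}$. □

## 4. Networks

In this section $C$ is not simplicial and a frame is fixed.

**Definition 4.1.** A *network* is a finite multigraph without loops, in which each edge has a colour and each node $q$ has a *weight* $\gamma_q\in\{\bar c,c_0\}$. For each edge $qq'$ of colour $j$, we require $\xi_j(\gamma_q)=\xi_j(\gamma_{q'})>0$.

A *state* of the network is a family of convex, positively homogeneous maps $h_q:\mathbb R^3\to\mathbb R^m$ such that $\xi_jh_q=\xi_jh_{q'}$ for each edge $qq'$ of colour $j$.

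**Proposition 4.2.** *Let a network and a number $M$ be given. There are a finite set $X_0\subset\mathbb Q^3\times\mathbb Q^3$, data $Y_0:X_0\to\mathbb R^m$, distinct points $(0,t_q)\in X_0\cap\operatorname{int}\operatorname{co}X_0$ and positive rationals $\epsilon,\delta,\psi_q$ with the following properties.*

(i) *If $f$ is convex on $\operatorname{co}X_0$ and $f|_{X_0}=Y_0$, then the maps $x\mapsto f'((0,t_q);(x,0))$ form a state.*

(ii) *For every state with Lipschitz constants at most $M$, there is a convex $F:\mathbb R^6\to\mathbb R^m$ with $F|_{X_0}=Y_0$ and*
$$F(x,t_q)=Y_0(0,t_q)+\epsilon h_q(x)+\psi_q|x|^2\gamma_q\qquad(|x|\le\delta).\tag{4.1}$$

*The set $X_0$ contains no point $(x,t_q)$ with $x\ne0$. If the frame is rational, so is $Y_0$.*

We write $t=(s,y)\in\mathbb R\times\mathbb R^2$. Node $q$ will occupy the layer $s=q$. In that layer, an arm carries $\xi_jh_q$ to a place where it can be compared with another layer. We first construct $F$, and then prove its convexity in a lemma.

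**The tree.** Add isolated nodes with weight $\bar c$ and $h_q=0$, and number the nodes $1,\dots,N$ so that every even node is of this kind. Fix a colour $\iota$ adjacent to $1$.

For each edge of the network, of colour $j$, choose a walk of adjacent colours $j=j_1,\dots,j_{L+1}$ whose last three terms are $1,\iota,1$. Choose extreme vectors $d_1,\dots,d_L$ such that $\xi_{j_i}$ and $\xi_{j_{i+1}}$ are positive at $d_i$. Scale them so that
$$\xi_j(d_1)=1,\qquad\xi_{j_{i+1}}(d_i)=\xi_{j_{i+1}}(d_{i+1})\quad(i<L).\tag{4.2}$$
The *arm* of this edge is a path $\nu_0,\nu_1,\dots,\nu_L$, with a leaf $\nu_i'$ attached to each $\nu_i$, $i\ge1$. The arms share only the root $\nu_0$, so they form a tree. We call its edges *walls*.

The wall $E=\nu_{i-1}\nu_i$ has colour $j_i$ and vector $c_E=c_{j_i}$. For $i=L$ it is a *last wall*. The *leaf wall* $E=\nu_i\nu_i'$ has vector $c_E=d_i$.

Using nested arcs of the unit circle, draw disjoint chords of the closed unit disc $\Delta$ whose dual graph is this tree. Thicken them to disjoint strips $\{y\in\Delta:|\ell_E(y)|\le3\}$, where $\ell_E$ is a rational affine function, negative on the side of the root. The rest of $\Delta$ consists of convex *cells*, one for each vertex $\nu$. Fix a rational interior point $y_\nu$ of each cell. For adjacent vertices, the segment between these points meets only the strip of their common wall.

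**Values on the cells.** Fix a state and write $\mathbf p_q=(h_q,\gamma_q)$. Linear operations on pairs act on both entries. For each node $q$ we assign a pair to every vertex of the tree. The root receives $\mathbf p_q$.

Consider the arm of an edge $q'q''$ of colour $j$, and put $\mathbf b=\xi_j\mathbf p_{q'}=\xi_j\mathbf p_{q''}$.

- If $q\in\{q',q''\}$, the arm is *active*. The vertex $\nu_i$ receives $\mathbf b\,d_i$. Its leaf receives the same pair with the first entry replaced by $0$.
- Otherwise, $\nu_L$ and $\nu_L'$ receive the same pairs as in the active case. For $1\le i\le L-2$, both $\nu_i$ and $\nu_i'$ receive $\mathbf p_q$. Both $\nu_{L-1}$ and $\nu'_{L-1}$ receive
$$\frac{\xi_1\mathbf p_q}{\xi_1(c_\iota)}\,c_\iota+\frac{\xi_\iota(d_L)\,\mathbf b}{\xi_\iota(c_1)}\,c_1.$$

In every pair the first entry is convex and the second lies in $C$. Let $(h,\gamma)$ be the pair on the root side of a wall $E$, and $(\tilde h,\tilde\gamma)$ the pair on the other side. There are three kinds of walls.

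(a) The first $L-2$ coloured walls and the first $L-1$ leaf walls of an inactive arm. Here the two pairs agree.

(b) The other leaf walls. Here $\gamma=\tilde\gamma$ is a positive multiple of $c_E$, and $h,\tilde h$ take values in $\mathbb Rc_E$.

(c) The other coloured walls. If the colour is $j$, then $\xi_jh=\xi_j\tilde h$ and $\xi_j(\gamma)=\xi_j(\tilde\gamma)>0$.

**The function.** Choose smooth $\chi,\theta:\mathbb R\to[0,1]$ as follows. Let $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Let $\theta=1$ on $[-1,0]$ and $\operatorname{supp}\theta\subset[-2,2]$.

On each cell, let $(H_q(\cdot,y),\Gamma_q(y))$ be the assigned pair. In the strip of $E$, evaluate $\chi$ and $\theta$ at $\ell_E(y)$, and put $H_q=(1-\chi)h+\chi\tilde h$. Put $\Gamma_q=\gamma$ in cases (a) and (b). In case (c), put
$$\Gamma_q=(1-\theta)\big((1-\chi)\gamma+\chi\tilde\gamma\big)+\theta\,\frac{\xi_j(\gamma)}{\xi_j(\bar c)}\,\bar c.$$
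Let $R=\{y\in\Delta:\ell_E(y)\le0\text{ for all last walls }E\}$. By construction,
$$H_q,\Gamma_q\text{ are independent of }q\text{ off }R,\qquad\Gamma_q(R)\subset\operatorname{int}C\text{ for even }q.\tag{4.3}$$

Take a smooth partition of unity $\beta_1,\dots,\beta_N$ on $\mathbb R$ such that $\beta_q(q)=1$ and $\beta_q+\beta_{q+1}=1$ on $[q,q+1]$. Let it be constant for $s\le1$ and for $s\ge N$. Put
$$H(x,t)=\sum_q\beta_q(s)H_q(x,y),\qquad\Gamma(t)=\sum_q\beta_q(s)\Gamma_q(y).$$

Let $\Phi$ be smooth and convex, with $\Phi(\tau)=\tau_+$ for $|\tau|\ge3$ and $\Phi''>0$ on $[-2,2]$. Let $\rho(y)$ be the product of $1-\chi(\ell_E(y)-1)$ over the last walls. Thus $\rho=1$ on $R$, and $\rho=0$ beyond any last wall. For $t\in B=[0,N+1]\times\Delta$, define
$$G(t)=\sum_E\Phi(\ell_E(y))\,c_E+\epsilon_0s^2\big(c_1+\rho(y)^2c_\iota\big),$$
$$F(x,t)=G(t)+\epsilon H(x,t)+|x|^2\psi(t)\,\Gamma(t).\tag{4.4}$$
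Here $\psi$ is as in Lemma 2.4, with $\kappa$ rational and small enough for $B$.

**Lemma 4.3.** *There are positive rationals $\epsilon_0,\epsilon,\delta$ such that $F$ is convex on $\{|x|<2\delta\}\times\operatorname{int}B$ for every state with Lipschitz constants at most $M$.*

*Proof.* Mollify all $h_q$ with one kernel and subtract their values at $0$. This preserves convexity, the Lipschitz bound and the edge equations, and homogeneity is not needed below. By passing to the limit, we may therefore assume that $H$ is smooth, with $H(0,t)=0$.

Fix a unit $\xi\in C'$ and a direction $(\dot x,v)$, where $v=(\dot s,\dot y)$. The constants in $\lesssim$ do not depend on $\xi$, the direction, the point, the state, $\epsilon$ or $\delta$. Put
$$Q=\xi D^2G(v,v),\qquad\phi_q=\xi\Gamma_q,\qquad\phi=\xi\Gamma=\sum_q\beta_q\phi_q.$$
In the strip of $E$, put $\mu=\xi(c_E)$ and $\dot\ell=D\ell_E(\dot y)$, and let primes denote derivatives in $\ell_E$.

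*Step 1: lower bounds for $Q$.* The function $\rho$ varies only where $0\le\ell_E\le1$ for a last wall, and there $c_E=c_\iota$. In that region
$$D^2(s^2\rho^2)(v,v)=2\rho^2\dot s^2+8s\rho\rho'\dot s\dot\ell+s^2(\rho^2)''\dot\ell^2\ge\rho^2\dot s^2-O(\dot\ell^2).$$
Fix $\epsilon_0$ so small that half of $\Phi''\dot\ell^2$ absorbs the error. Since $c_1+c_\iota\in\operatorname{int}C$, we obtain
$$Q\ge0,\qquad Q\gtrsim\mu\dot\ell^2\ \text{ if }|\ell_E|\le2,\qquad Q\gtrsim\dot s^2\ \text{ if }y\in R.\tag{4.5}$$

*Step 2: one layer.* Let $\eta(t)$ be any of
$$\Gamma(t),\qquad H(x,t)/|x|,\qquad D_xH(x,t)(\dot x)/|\dot x|,$$
with $0/0$ read as $0$. Write $\eta=\sum\beta_q\eta_q$ accordingly. The $\eta_q$ and their first two derivatives are uniformly bounded, and the derivatives vanish outside the sets $\{|\ell_E|\le2\}$. We claim that
$$|\xi\eta_q'|\lesssim\sqrt{\mu\phi_q},\qquad|\xi\eta_q''|\lesssim\mu+\sqrt{\mu\phi_q}.\tag{4.6}$$

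In case (a), the derivatives vanish. In case (b), they are bounded multiples of $c_E$, and $\phi_q\gtrsim\mu$.

In case (c), $\xi_j\eta_q$ is constant. Hence (2.1) gives $|\xi\eta_q'|+|\xi\eta_q''|\lesssim\sqrt\mu$. Since $\xi_j\Gamma_q$ is a positive constant, (2.1) also gives $\mu+\phi_q\gtrsim1$.

We further have $|\xi\eta_q'|\lesssim\sqrt{\phi_q}$. For $\eta=\Gamma$, this is Glaeser's inequality [5]: a nonnegative $C^2$ function $\varphi$ on $\mathbb R$ satisfies $\varphi'^2\le2\varphi\sup|\varphi''|$. For the other choices of $\eta$, the derivative is nonzero only where $\theta=1$, and there $\phi_q\gtrsim1$. Now (4.6) follows from
$$\min(\sqrt\mu,\sqrt{\phi_q})\lesssim\sqrt{\mu\phi_q},\qquad\sqrt\mu\lesssim\sqrt\mu\,(\sqrt\mu+\sqrt{\phi_q}).$$

*Step 3: between layers.* By (4.3), derivatives of $\eta$ involving $s$ vanish off $R$. Let $y\in R$ and let $s$ lie between two consecutive nodes, of which $q$ is the even one. Glaeser's inequality and (4.3) give
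$$|\xi\partial_s\eta|\lesssim|\beta_q'(s)|\lesssim\sqrt{\beta_q}\lesssim\sqrt\phi.$$
Also $|\xi\partial_s^2\eta|\lesssim1$, and $|\xi\partial_s\eta'|\lesssim\sqrt\mu$ by (4.6). Combining these bounds with (4.5), (4.6) and $\sum\beta_q\sqrt{\phi_q}\le\sqrt\phi$, we get
$$|\xi D\eta(v)|\lesssim\sqrt{\phi Q},\qquad|\xi D^2\eta(v,v)|\lesssim Q+|v|\sqrt{\phi Q}.\tag{4.7}$$

*Step 4: the Hessian.* Let $|x|\le1$, $\omega=|x|^2\psi$ and $W=|\dot x|+|x||v|$. In the direction $(\dot x,v)$ we have $D^2\omega\gtrsim W^2$ and $|D\omega|\lesssim|x|W$. Differentiating (4.4) twice gives
$$\begin{aligned}\xi D^2F={}&Q+\phi\,D^2\omega+\epsilon\,\xi D_x^2H(\dot x,\dot x)\\&+2\epsilon\,\xi D_tD_xH(\dot x)(v)+\epsilon\,\xi D_t^2H(v,v)+2D\omega\;\xi D\Gamma(v)+\omega\,\xi D^2\Gamma(v,v).\end{aligned}$$
The third term is nonnegative, because $H$ is convex in $x$. By (4.7), the second line has modulus
$$\lesssim(\epsilon+|x|)\big(Q+W\sqrt{\phi Q}\big)\lesssim(\epsilon+|x|)\big(Q+\phi\,D^2\omega\big).$$
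Thus $D^2F$ is $C$-definite when $\epsilon$ and $|x|$ are small. □

*Proof of Proposition 4.2.* Put $t_q=(q,y_{\nu_0})$ and $\psi_q=\psi(t_q)$. For each wall, prolong the segment between its two points $y_\nu$ slightly at both ends, to rational endpoints interior to the same cells. Let $X_0$ consist of the following points:

1) all $(0,s,y)$ with $s\in\{\frac12,1,2,\dots,N,N+\frac12\}$, where $y$ is a point $y_\nu$, an endpoint of a prolonged segment, or a vertex of a fixed small rational square centred at some $y_\nu$ and interior to its cell;

2) all $(\pm\delta e_i,q,y_{\nu'})$, where $\nu'$ is a leaf of an arm active for $q$.

The function $H$ vanishes on $X_0$, so $Y_0=F|_{X_0}$ does not depend on the state. It is rational if the frame is. All points $(0,q,y_\nu)$ are interior to $\operatorname{co}X_0$. Lemmas 4.3 and 2.3 give (ii).

For (i), put $h_{q,\nu}(x)=f'((0,q,y_\nu);(x,0))$, and consider an arm active for $q$. On the prolonged segment of a wall $E$ in the layer $s=q$, the function $G$ is affine modulo $\mathbb Rc_E$. For a coloured wall, Lemma 2.2 therefore gives
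$$\xi_{j_i}h_{q,\nu_{i-1}}=\xi_{j_i}h_{q,\nu_i}.$$

For the leaf wall $\nu_i\nu_i'$, let $S$ be the convex hull of its prolonged segment and the six points of type 2) at that leaf. Apply Lemma 2.2 with $W=\mathbb Rd_i$ and with $A$ independent of $x$. The set $S$ contains $(x,q,y_{\nu_i})$ for all small $x$. Hence $h_{q,\nu_i}$ takes values in $\mathbb Rd_i$.

By (4.2) and induction, $h_{q,\nu_i}=(\xi_jh_{q,\nu_0})\,d_i$ for all $i\ge1$.

Finally, $\xi_1G(s,y_{\nu_L})$ is constant in $s$, since $\rho(y_{\nu_L})=0$ and $\xi_1(c_1)=0$. By Lemma 2.2, $\xi_1h_{q,\nu_L}$ is independent of $q$. As $\xi_1(d_L)>0$, the functions $\xi_jh_{q,\nu_0}$ agree at the two ends of the edge. □

## 5. Universality

**Theorem 5.1.** *Assume that $C$ is not simplicial and $n\ge6$. For every effectively closed compact convex set $K\subset\mathbb R^k$, there are a finite set $X\subset\mathbb Q^n$, meeting $\operatorname{ri}\operatorname{co}X$, and an injective affine map $Y:\mathbb R^k\to(\mathbb R^m)^X$ such that the following are equivalent:*

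(i) *$z\in K$;*

(ii) *$Y(z)\in T_C(X)$;*

(iii) *$Y(z)$ is the restriction of a convex function defined on all of $\mathbb R^n$.*

*If $C$ is standard, $Y$ can be chosen with rational coefficients.*

*Proof.* It suffices to treat $n=6$. For larger $n$, place $X$ in a coordinate subspace and compose with the projection.

Take the system of Theorem 3.1. By clearing denominators and naming partial sums, we may assume that it consists of equations $g_a+g_b=g_c$ and of conditions on single unknowns. Add, for $i\le k$, the separate condition that $g_i$ is sublinear with $g_i(u_*)=z_i$. The enlarged system is solvable exactly for $z\in K$.

Let $U$ consist of the points at which values are prescribed, together with all $\pm e_i$. By homogeneity we may assume that $\|u\|_\infty=1$ for $u\in U$.

For $j=0,2$, choose $w_j\in\mathbb R^m$ with $\xi_1(w_j)=1$ and $\xi_i(w_j)=0$ for $i\notin\{1,j\}$. Take these vectors rational if the frame is. Then $\xi_0(w_0)=-\alpha_1/\alpha_0>0$.

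*The network.* The table lists the nodes. Its last column gives the state that we shall attach to a solution, with a sublinear function $P$ to be chosen.

| Node | Weight | Map |
|---|---|---|
| $o$ | $\bar c$ | $P\bar c$ |
| $a$, for each unknown $g_a$ | $\bar c$ | $P\bar c+g_aw_0$ |
| $A$, for each equation $g_a+g_b=g_c$ | $\bar c$ | $P\bar c+g_aw_0$ |
| $B$, for the same equation | $\bar c$ | $P\bar c+g_bw_2$ |
| $D$, for the same equation | $\bar c$ | $P\bar c+g_aw_0+g_bw_2$ |
| $o^*$ | $c_0$ | $Pc_0$ |
| $a^*$, for each condition on a single $g_a$ | $c_0$ | $Pc_0+g_aw_0$ |

The edges are:

- of colour $1$: $Aa$, $Bb$, $Dc$, $o^*o$ and $a^*a$;
- of colour $0$: $AD$ and $Bo$;
- of each colour $i\ge2$: $BD$, $Ao$ and $a^*o^*$.

This is a network. For any solution of the system, the listed maps satisfy its edge equations.

*The choice of $P$.* For $z\in K$, take a solution from the bounded family. Write $g_a=g_a^+-g_a^-$ with uniformly Lipschitz sublinear parts, taking $g_a^-=0$ when $g_a$ is sublinear. Put $P_0=\Lambda\sum_a(g_a^++g_a^-)$.

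Since $\xi_0(w_0)>0$, the tangent ball at $c_0$ gives $\Lambda c_0+w_0\in C$ for large $\Lambda$. Also $\bar c\in\operatorname{int}C$. Hence, for a large fixed $\Lambda$, all maps in the table are convex whenever $P-P_0$ is sublinear.

Fix rationals $b_u$, $u\in U$, with $\big|b_u/|u|-\Lambda'\big|\le1$, and set
$$P(x)=P_0(x)+\max_{u\in U}\,\big(b_u-P_0(u)\big)\frac{\langle u,x\rangle}{|u|^2}.$$
The points of $U$ have distinct directions, and the numbers $P_0(u)$ are bounded independently of $z$. So for a large fixed $\Lambda'$, the maximum at $x=u$ is attained by the term indexed by $u$. Thus $P(u)=b_u$ for every $z\in K$.

The resulting states have a common Lipschitz bound $M$. Apply Proposition 4.2 with this $M$.

*The data.* Attach to each node $a^*$ the prescribed values of its condition. Attach to $o^*$ the value $0$ at all $\pm e_i$. Whenever a starred node $q$ has the value $\zeta$ at $u$, add to $X_0$ the points $(\lambda u,t_q)$ for $\lambda=\delta/4,\ \delta/2$, with
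$$Y(z)(\lambda u,t_q)=Y_0(0,t_q)+\epsilon\lambda\,(b_uc_0+\zeta w_0)+\psi_q\lambda^2|u|^2c_0.\tag{5.1}$$
On $X_0$, put $Y(z)=Y_0$. This defines $X$ and an injective affine map $Y$, which is rational if the frame is. By (4.1), (i) implies (iii). Clearly (iii) implies (ii).

*Proof that (ii) implies (i).* Let $f$ be a convex interpolant of $Y(z)$. By Proposition 4.2, the maps $h_q(x)=\epsilon^{-1}f'((0,t_q);(x,0))$ form a state. Define $g_a=\xi_1(h_a-h_o)\in\mathcal D_3$.

For each equation, the edges show that $h_D-h_A-h_B+h_o$ is annihilated by every $\xi_i$ with $i\ne1$. By Lemma 2.5(i), it is annihilated by $\xi_1$ as well. Thus $g_a+g_b=g_c$.

By (5.1) and Lemma 2.2, the function $\lambda\mapsto\xi_0f(\lambda u,t_q)$ is affine on $[0,\delta/2]$. Hence $\xi_0h_q(u)=\zeta\,\xi_0(w_0)$. In particular, the sublinear function $\xi_0h_{o^*}$ vanishes at all $\pm e_i$, so it is zero.

The difference $h_{a^*}-h_{o^*}$ is annihilated by $\xi_2,\dots,\xi_r$, and its image under $\xi_1$ is $g_a$. Therefore
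$$\xi_0h_{a^*}=\xi_0(w_0)\,g_a.\tag{5.2}$$
So $g_a$ is sublinear and takes its prescribed values. We have obtained a solution of the enlarged system, and hence $z\in K$. □

The remaining results use Tarski's theorem that quantifiers over the real field can be eliminated by an algorithm [9].

**Lemma 5.2.** *Let $S_1\supset S_2\supset\cdots$ be a computable sequence of compact semialgebraic sets defined over $\mathbb Q$, with nonempty intersection $S$. Then $\operatorname{co}S$ is effectively closed.*

*Proof.* By compactness, an affine function is positive on $S$ exactly when it is positive on some $S_N$. By Tarski's theorem, the functions with integer coefficients having this property can be enumerated. By strict separation, they define $\operatorname{co}S$. □

**Theorem 5.3.** *Assume that $C$ is not simplicial and $n\ge6$. For every $k$ there is a finite set $X\subset\mathbb Q^n$ with the following property. Every nonempty compact convex set $K\subset\mathbb R^k$ equals $Y^{-1}(T_C(X))$ for some injective affine map $Y:\mathbb R^k\to(\mathbb R^m)^X$.*

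*Proof.* We use an effective version of the universal convex set of Grząślewicz [6]. Enumerate the rational closed half-spaces $J_1,J_2,\dots$ of $\mathbb R^k$. For a finite or infinite binary word $\sigma$, put
$$\tau_\sigma=\sum_i\sigma_i3^{-i},\qquad K_\sigma=[-1,1]^k\cap\bigcap_{\sigma_i=1}J_i.$$
The sets
$$S_N=\bigcup_{\sigma\in\{0,1\}^N}\big\{(\tau,\tau^2):0\le\tau-\tau_\sigma\le\tfrac12\,3^{-N}\big\}\times K_\sigma$$
decrease. Their intersection $S$ is the union of the sets $\{(\tau_\sigma,\tau_\sigma^2)\}\times K_\sigma$ over all infinite words.

By Lemma 5.2, Theorem 5.1 applies to $\operatorname{co}S\subset\mathbb R^{k+2}$ and provides $X$. Distinct infinite words give distinct points of the parabola, and each such point is exposed. Hence the section of $\operatorname{co}S$ over $(\tau_\sigma,\tau_\sigma^2)$ is $K_\sigma$. After scaling, every compact convex set is one of the $K_\sigma$. □

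For rational data, effective closedness cannot be dropped.

**Proposition 5.4.** *Let $C$ be standard, let the finite set $X\subset\mathbb Q^n$ meet $\operatorname{ri}\operatorname{co}X$, and let $Y$ be a rational affine map. If $Y^{-1}(T_C(X))$ is nonempty and compact, then it is effectively closed.*

*Proof.* Let $T_N$ be the set of data which, for any $N$ further points of $\operatorname{co}X$, extend to those points so that all Jensen inequalities on the enlarged finite set hold. By Tarski's theorem, $(T_N)$ is a computable decreasing sequence of semialgebraic sets over $\mathbb Q$.

Each $x\in\operatorname{co}X$ is a convex combination of points of $X$. A point of $X\cap\operatorname{ri}\operatorname{co}X$ is a convex combination of $x$ and points of $X$, with positive weight on $x$. These two Jensen inequalities confine the value at $x$ to a compact order interval, which stays bounded when the data do. Consequently each $T_N$ is closed, and Tychonoff's theorem gives $T_C(X)=\bigcap_NT_N$. Now apply Lemma 5.2 to the intersections of $Y^{-1}(T_N)$ with a large rational cube. □

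## 6. Applications

We first determine the cones for which the scalar theory of interpolation survives.

**Corollary 6.1.** *Let $n\ge6$. The following are equivalent, where $X$ runs through the finite subsets of $\mathbb R^n$.*

(i) *$C$ is simplicial.*

(ii) *Every $T_C(X)$ is polyhedral.*

(iii) *Every $T_C(X)$ is semialgebraic.*

(iv) *Data $y$ belong to $T_C(X)$ whenever $\xi y$ has a scalar convex interpolant for each $\xi\in C'$.*

(v) *There is $N$, independent of $X$, such that data belong to $T_C(X)$ whenever their restriction to each subset $X'$ of at most $N$ points belongs to $T_C(X')$.*

*Proof.* Scalar data have a convex interpolant exactly when they agree with their lower convex envelope. By Carathéodory's theorem, this is a finite list of Jensen inequalities, each on at most $n+2$ points. Hence (i) implies (ii) and (iv), and (iv) implies (v). Clearly (ii) implies (iii).

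Let $C$ be non-simplicial. Theorem 5.3, applied to a compact convex set that is not semialgebraic, shows that (iii) fails.

Suppose that (v) holds, and apply Theorem 5.3 to the unit ball $K$ of $\mathbb R^k$ with $k>Nm$. Then $K$ is the intersection of the finitely many sets $\{z:Y(z)|_{X'}\in T_C(X')\}$. Since $k>Nm$, each of them is invariant along some line $\mathbb Rv$, and so contains $K+\mathbb Rv$. A unit vector orthogonal to none of these lines is interior to all these sets. It is then interior to $K$, which is impossible. □

For a scalar convex objective, the best lower bound at a point that follows from finitely many evaluations is the value of a linear program. Part (iii) below describes what can happen for a vector objective.

**Corollary 6.2.** *Let $C$ be standard and $n\ge6$.*

(i) *There is a finite set $X\subset\mathbb Q^n$ for which no algorithm decides whether rational data belong to $T_C(X)$.*

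(ii) *Some rational data on this set have a convex interpolant on $\mathbb R^n$, but no semialgebraic convex interpolant on $\operatorname{co}X$.*

(iii) *There are rational data on a finite subset of $\mathbb Q^n$, a point $x_*\in\mathbb Q^n$ and a rational $\xi\in C'$ such that the minimum of $\xi f(x_*)$, over all convex interpolants $f:\mathbb R^n\to\mathbb R^m$, exists and is not a computable real number.*

*Proof.* Let $I$ be a recursively enumerable, nonrecursive set of positive integers, and put $\alpha=\sum_{i\in I}4^{-i}$. This number is not computable, but it is the limit of a computable increasing sequence of rationals. Thus $K=[\alpha,1]$ is effectively closed. Take $X$ and a rational $Y$ from Theorem 5.1.

The set $K\cap\mathbb Q$ is not recursively enumerable, since otherwise $\alpha$ could also be approximated from above. This proves (i).

By Tarski's theorem, one can decide whether rational data have a convex semialgebraic interpolant of any given description complexity. Hence the rational $z$ for which $Y(z)$ has a convex semialgebraic interpolant form a recursively enumerable subset of $K\cap\mathbb Q$. This subset must be proper, which gives (ii).

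For (iii), note that only two values of $Y(z)$ depend on $z$, namely those at the points $(\lambda u_*,t_q)$ for one starred node $q$. Delete these two points, and put $x_*=(\delta u_*/2,t_q)$. As in the proof of Theorem 5.1, any convex interpolant $f$ of the remaining data yields a solution of the system of Theorem 3.1. Hence $g_1(u_*)\ge\alpha$. By convexity and (5.2),
$$\xi_0f(x_*)\ge\xi_0Y_0(0,t_q)+\tfrac12\,\epsilon\delta\,\xi_0(w_0)\,\alpha.$$
An interpolant of $Y(\alpha)$ attains equality. The right side is a nonconstant rational affine function of $\alpha$, so it is not computable. □

**Example 6.3.** Consider four scalar convex functions on $\mathbb R^6$ subject to the single relation $f_1+f_3=f_2+f_4$. They form a convex vector function for the cone $\{y\in\mathbb R^4_+:y_1+y_3=y_2+y_4\}$, which is standard in its three-dimensional span. Without the relation, their possible values on any finite set form a polyhedral cone. With it, their values on a suitable finite set have every nonempty compact convex subset of $\mathbb R^k$ as a section.

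**Remark 6.4.** Some restriction on $n$ is necessary. For $n=1$ and any $C$, data have a convex interpolant exactly when their consecutive difference quotients increase. Our results do not cover $2\le n\le5$.

## References

[1] G. Aubrun, L. Lami, C. Palazuelos and M. Plávala, *Entangleability of cones*, Geom. Funct. Anal. **31** (2021), 181–205.

[2] J. Cibulka, J. Matoušek and P. Paták, *Three-monotone interpolation*, Discrete Comput. Geom. **54** (2015), 3–21.

[3] J. H. Conway, *Unpredictable iterations*, Proceedings of the Number Theory Conference, Univ. Colorado, Boulder, 1972, pp. 49–52.

[4] C. Fefferman, A. Israel and G. K. Luli, *Interpolation of data by smooth nonnegative functions*, Rev. Mat. Iberoam. **33** (2017), 305–324.

[5] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier **13** (1963), 203–210.

[6] R. Grząślewicz, *A universal convex set in Euclidean space*, Colloq. Math. **45** (1981), 41–44.

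[7] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math. **9** (1959), 707–713.

[8] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[9] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., Univ. of California Press, Berkeley, 1951.

[10] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. **161** (2017), 307–345.

[11] P. N. Tinh and D. S. Kim, *Convex vector functions and some applications*, J. Nonlinear Convex Anal. **14** (2013), 139–161.

[12] *The Heine–Shephard problem*, preprint, arXiv:2612.47584.
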